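# Estimation of Dynamic Discrete Games with Local Transitions and Few Observations per State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper estimates the payoff parameters of a dynamic discrete game when the number of states, $S$, is comparable to the sample size, $N$. The games have logit shocks, linear payoffs, and known local transitions. States are sampled with comparable probabilities, a rank condition holds, and the equilibrium is uniformly regular. It may be unstable and one of exponentially many. I construct an estimate of the score that is exactly unbiased at every such equilibrium. When the sampling distribution of the state is known, this gives $\sqrt N$-consistency and normal inference once $N/S$ exceeds a constant, although a positive fraction of states may never be observed. If $N/S\to\infty$, the estimator is as precise as if the equilibrium branch were known. Neither growth condition can be weakened for this class. When the sampling distribution is unknown, an extra factor of at most order $\log\log N$ suffices. Maximum likelihood, in contrast, can be inconsistent for every bounded $N/S$ and can miss the $\sqrt N$ rate until $N$ is of order $S\log S$.

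**Keywords:** dynamic discrete games, many states, multiple equilibria, incidental parameters.

**JEL Classification:** C13, C57, C73.

## 1 Introduction

The usual benchmark for estimators of dynamic games is the constrained likelihood problem

$$\max_{\theta,v}\;Q_N(v)\qquad\text{s.t.}\qquad G(\theta,v)=0.$$

Here $Q_N$ is the log-likelihood of actions given states, $\theta$ holds the payoff parameters, $v$ holds choice-specific values at each of $S$ states, and $G=0$ imposes equilibrium.

Two-step methods avoid this problem by first estimating conditional choice probabilities, or CCPs (Hotz and Miller, 1993; Pesendorfer and Schmidt-Dengler, 2008). Noise in that first step biases the second, which was a main motive for the sequential estimator of Aguirregabiria and Mira (2007). Dearing and Blevins (2025) apply Newton-like steps to the constraint. Their $k$-EPL estimator is efficient and converges locally to the maximum likelihood estimator (MLE) at any regular equilibrium. Fukasawa (2026) extends this approach to a broad class of constrained problems.

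These results hold $S$ fixed as $N$ grows. In applications, many states are seen a handful of times or not at all. Frequency estimates of CCPs have error of order $\sqrt{S/N}$, so the familiar requirement of a first-stage error $o_p(N^{-1/4})$ amounts to $S=o(\sqrt N)$. Orthogonal methods admit rich state spaces but still need a convergent first stage (Chernozhukov et al., 2022; van der Laan, Bibaut, and Kallus, 2026). Smoothing across states need not supply one, because an equilibrium can jump between branches from one state to the next.

Can we then recover the precision of the fixed-$S$ theory when the data are too thin to reveal which equilibrium is being played? I answer this for logit games with linear payoffs and known local transitions. The equilibrium must be uniformly regular, a rank condition must hold, and the state probabilities $\mu_x$ must be of order $1/S$. There are three results.

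1. A pilot sample with a sufficiently large but fixed expected number of observations per state, drawn by a known design, yields a bounded estimate of the score that is *exactly* unbiased at every uniformly regular equilibrium (Theorem 1).
2. With $\mu$ known, the resulting Unbiased Pseudo-Score (UPS) estimator is $\sqrt N$-consistent and asymptotically normal once $N/S$ exceeds a constant. It is efficient if $N/S\to\infty$. With $\mu$ unknown, the same holds with $S\log\log N$ in place of $S$ (Theorem 2).
3. No estimator is $\sqrt N$-consistent throughout the class if $N/S\to0$, and none is efficient throughout it if $N/S$ is bounded. The MLE can have error at least $ce^{-N/S}$ (Theorem 3).

So there are games in which UPS is efficient while the MLE is not even $\sqrt N$-consistent. The likelihood must choose among exponentially many equilibria, and this choice is an incidental parameter in the sense of Neyman and Scott (1948).

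The construction begins with a local version of the EPL step. Given a coarse but accurate label for the CCPs at each state, this step reconstructs the equilibrium exactly. Estimated labels are wrong at a small fraction of states, which causes bias. But the probability of a labeling error is itself a function of the equilibrium, so it too can be reconstructed, and its effect subtracted. The correction needs its own correction, and so on. The central argument shows that this series converges uniformly in $S$, even though all corrections reuse the same data.

The closest econometric work concerns independent markets. Hahn and Moon (2010) treat each market's equilibrium as a fixed effect with finite support and show that its bias is negligible when the number of observations per market grows slowly. Functional differencing (Bonhomme, 2012) seeks moments free of fixed effects in short panels, and Dhaene and Weidner (2023) obtain such moments as limits of iterated bias corrections. I borrow that idea. Those methods work with one independent unit at a time, whereas continuation values link the states of a dynamic game into a single system.

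Three tools come from other fields. Recovering a nondegenerate solution from coarse symbols is familiar in dynamical systems (Aubry and Abramovici, 1990). The norm in Section 3.1 is modeled on cluster expansions (Kotecký and Preiss, 1986). Signed inversion of local noise is used in quantum error mitigation (Tran, Sharma, and Temme, 2023).

Section 2 describes the games. Section 3 presents the estimator and its properties. Section 4 gives lower bounds and studies the MLE. Section 5 concludes, and the Appendix contains the proofs.

## 2 Dynamic Discrete Games with Local Transitions

Players $j\in\mathcal J$ simultaneously choose actions $a^j$ from a finite set $\mathcal A$. The state $x$ lies in a set $\mathcal X$ of size $S$ and moves according to $f(x'\mid x,a)$, where $a$ is the action profile. The discount factor is $\beta\in(0,1)$, and $\Theta$ is an open ball of fixed dimension. I write $|\cdot|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|$ for the Euclidean norm. Fix constants $K\ge1$ and $D\ge0$.

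**Assumption 1.** (Linear Utility and Logit Shocks) Flow utility is $h^j(x,a)'\theta+\varepsilon^j(a^j)$, with $|h^j|\le K$. The private shocks are i.i.d. centered type 1 extreme value. The primitives $h$, $f$, and $\beta$ are known.

Join two states if either can follow the other under some action profile. Let $d$ be the resulting graph distance, and let $B(x,r)=\{y:d(x,y)\le r\}$.

**Assumption 2.** (Local Transitions) Every ball $B(x,r)$ contains at most $K(1+r)^D$ states.

**Example 1.** Suppose the state consists of lagged actions, a time-invariant market type, and $D$ integer variables that move by bounded steps, such as market size, capacity, or know-how. Assumption 2 then holds however many values the type and the integer variables take. If each type has a state space of bounded size, one can take $D=0$. The assumption excludes dense transitions and states that can be entered in one step from unboundedly many others.

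Let $v_x=(v_x^j(a^j))_{j,a^j}$ be the choice-specific values at $x$, and let $P_x=\Lambda(v_x)$ be the logit CCPs. Write $P_x(a)=\prod_jP_x^j(a^j)$. By Lemma 1 of Dearing and Blevins (2025), the Markov perfect equilibria are the roots of $G(\theta,v)=v-\Phi(\theta,v)$, where

$$\Phi_x^j(a^j;\theta,v)=\sum_{a^{-j}}P_x^{-j}(a^{-j})\Big[h^j(x,a)'\theta+\beta\sum_{x'}f(x'\mid x,a)\log\sum_{\tilde a\in\mathcal A}e^{v^j_{x'}(\tilde a)}\Big].\tag{1}$$

The *uniformly regular* equilibria are

$$\mathcal E=\big\{(\theta,v):\theta\in\Theta,\ G(\theta,v)=0,\ |\nabla_vG(\theta,v)^{-1}|<K\big\}.$$

This is the nonsingularity condition of Dearing and Blevins with a bound that does not grow with $S$. It requires neither uniqueness nor best-response stability.

**Example 2.** (Coordination) Two players choose $a^j\in\{-1,1\}$, and both earn $\theta a^1a^2$, with $\Theta=(2,3)$. Transitions are local and do not depend on actions. At each state the mean actions solve $m^j=\tanh(\theta m^{-j})$. Hence $m^1=m^2\in\{-m(\theta),0,m(\theta)\}$, where $m(\theta)$ is the positive root of $m=\tanh(\theta m)$. There are $3^S$ equilibria.

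All of them lie in $\mathcal E$ for a fixed $K$. Indeed, in terms of value differences and levels, $\nabla_vG$ is block triangular. The level blocks are $I-\beta F$ with $F$ stochastic. The $2\times2$ difference blocks have determinant $1-\theta^2(1-m^2)^2$, which is bounded away from zero at all three roots $m$.

Throughout, $C$ and $c$ are positive constants that depend only on $K$, $D$, $\beta$, $\Theta$, and the numbers of players and actions. Equilibrium values are bounded by such a constant, so equilibrium CCPs are at least some $p_0>0$. Let $\mathcal P$ be the set of mixed action profiles at one state in which each player gives each action probability at least $p_0/2$.

For $P\in\mathcal P^{\mathcal X}$, let $F_P$ be the induced state transition matrix, and define

$$V^j(\theta,P)=(I-\beta F_P)^{-1}u^j(\theta,P),\qquad u^j_x(\theta,P)=\sum_aP_x(a)\big[h^j(x,a)'\theta-\log P_x^j(a^j)\big].$$

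Let $\mathcal V(\theta,P)$ be the right side of (1) with the log-sum replaced by $V^j_{x'}(\theta,P)$. This is the usual policy valuation. It is affine in $\theta$, and $v=\mathcal V(\theta,P)$ in equilibrium. Differencing against a reference action gives the Hotz–Miller equations

$$\Delta_x(P)=Z_x(P)\theta.\tag{2}$$

Here $Z_x$ is the slope of the value differences in $\theta$, and $\Delta_x$ is the vector of log odds minus the intercept of those differences.

## 3 The UPS Estimator

The game and its equilibrium may change with $N$, subject to the following conditions.

**Assumption 3.** (Regularity and Rank) The true pair $(\theta^*,v^*)$ lies in $\mathcal E$, and $\theta^*$ is at least $1/K$ from the boundary of $\Theta$. Also, $S^{-1}\sum_xZ_x(P^*)'Z_x(P^*)\succeq I/K$.

**Assumption 4.** (Sampling) The observations $(x_i,a_i)$, $i\le N$, are i.i.d. with probabilities $\mu_xP_x^*(a)$. Moreover, $1/(KS)\le\mu_x\le K/S$ and $S\ge N^{1/K}$.

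A unique smooth branch of equilibria passes through each $(\theta,v)\in\mathcal E$. Let $\sigma_{x,a}(\theta,v)$ be the gradient of $\log P_x(a)$ in $\theta$ along this branch. At the truth, define

$$\Omega=\sum_{x,a}\mu_xP_x^*(a)\,\sigma_{x,a}\sigma_{x,a}'.$$

This is the information in the conditional likelihood for a researcher who is told the branch. I call an estimator *efficient* if $\Omega^{1/2}\sqrt N(\hat\theta-\theta^*)\to_d\mathrm N(0,I)$.

The estimator uses coarse labels with a resolution $\delta$, fixed in Lemma 1. Take a finite set of labels $\mathcal T$, points $p_t\in\mathcal P$, and a smooth partition of unity $(\chi_t)_{t\in\mathcal T}$ on the mixed action profiles, such that

$$P_x\in\mathcal P\ \text{ and }\ \chi_t(P_x)>0\quad\Longrightarrow\quad|p_t-P_x|<\delta/2.\tag{3}$$

The Appendix specifies the partition. Label $t$ is *accurate* at $x$ if $|p_t-P_x|<\delta$. Given $n_x$ pilot observations at $x$, let $\hat P_x$ collect each player's action frequencies, with a fixed default if $n_x=0$. The *sample label* $\hat s_x$ equals $t$ with probability $\chi_t(\hat P_x)$, independently across states given the data.

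Set $\ell=1$ if $\mu$ is known and $\ell=1+D\log\log N$ otherwise. Define

$$M=\frac{N}{S\ell},\qquad\alpha=M^{-1/4},\qquad n=\frac{\alpha N}{S},\qquad r_N=(\log N)^2,\qquad N'=N-N^{2/3}.$$

**Algorithm 1.** (Unbiased Pseudo-Score, or UPS)

- **Step 1:** Draw independent Poisson variables $N_1$ and $N_2$ with means $\alpha N'$ and $(1-\alpha)N'$. The first $N_1$ observations are the pilot sample, and the next $N_2$ are the main sample.
- **Step 2:** Draw the labels $\hat s$ from the pilot sample. Obtain $\tilde\theta$ by least squares in (2), using pilot frequencies projected onto $\mathcal P$.
- **Step 3:** Form the functions $\psi_{x,a}$ of Theorem 1.
  - If $\mu$ is known, use the Poisson laws of the pilot counts and retain every state.
  - Otherwise call $y$ *thin* if $n_y<n/(4K)$. Form $\psi$ for the fixed counts $\max\{n_y,\lceil n/(4K)\rceil\}$. Retain only states farther than $r_N$ from every thin state.
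- **Step 4:** For retained $x$, let $Y_x(\theta)$ be the sum of $\psi_{x,a_i}(\theta;\hat s)$ over main observations at $x$. Set $Y_x=0$ elsewhere. Let $\hat\theta$ be the root of $\Psi_N(\theta)=N^{-1}\sum_xY_x(\theta)$ nearest to $\tilde\theta$.

If a step is undefined, return an arbitrary value.

### 3.1 An Exactly Unbiased Score

We need to track how many labels a calculation uses. An *expansion* is a family $A=(A_H)_{H\subseteq\mathcal X}$ in which $A_H(\theta;s)$ depends on the labeling $s\in\mathcal T^{\mathcal X}$ only through $s_H$. Its value is $A(\theta;s)=\sum_HA_H(\theta;s)$. Define

$$\|A\|_{x,k}=\max_s\sum_He^{\eta(\#H+r_x(H))}\,|A_H(\cdot\,;s)|_k,\qquad|g|_k=\sum_{|\gamma|\le k}\frac{\sup_\Theta|\partial^\gamma g|}{\gamma!},\tag{4}$$

where $r_x(H)=\max_{y\in H}d(x,y)$, $r_x(\emptyset)=0$, and $|\gamma|$ is the order of the multi-index $\gamma$. The maximum is outside the sum, so different labelings may use different sets $H$.

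An expansion *represents* a function $g$ on $\mathcal E$ if $A(\theta;s)=g(\theta,v)$ whenever $(\theta,v)\in\mathcal E$ and every label in $s$ is accurate for $v$.

**Lemma 1.** (Local Reconstruction) *Under Assumptions 1 and 2, there are constants $\delta,\eta>0$ with the following properties.*

1. *Each coordinate of $v_x$ is represented by an expansion with $\|\cdot\|_{x,3}\le C$.*
2. *If $F$ is a real function with $F(z)=\int\hat F(\xi)e^{\mathrm i\xi'z}d\xi$, then $F(v_x)$ is represented by an expansion with*
$$\|\cdot\|_{x,3}\le\int|\hat F(\xi)|\exp\{C\log^{D+1}(2+|\xi|)\}\,d\xi,$$
*provided this integral is finite.*

Ideal labels, drawn from $\chi(P_y)$, would always be accurate. The next lemma lets us use noisy labels in their place.

**Lemma 2.** (Inversion) *Let the labels $\hat s_y$ be independent, with $\Pr(\hat s_y=t)=q_{y,t}(P_y)$ for known functions $q_{y,t}$. Put $b_{y,t}=\chi_t-q_{y,t}$. There is a constant $c_0>0$ such that the following holds.*

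*Suppose each $b_{y,t}(P_y)$ is represented by an expansion $Q^{y,t}$ with $\|Q^{y,t}\|_{y,2}\le\epsilon_1\le c_0$. Then for every expansion $A$ that represents a function $g$ and has $\|A\|_{x,2}<\infty$, there is an expansion $\tilde A$ such that*

$$\mathbb E_v\tilde A(\theta;\hat s)=g(\theta,v)\quad\text{for all }(\theta,v)\in\mathcal E,$$

$$\max_s\sum_He^{\eta r_x(H)}|\tilde A_H(\cdot\,;s)-A_H(\cdot\,;s)|_2\le C\epsilon_1\|A\|_{x,2}.$$

Lemma 1 supplies both the expansion to be corrected and the expansions that correct it. This gives the first main result.

**Theorem 1.** (Exactly Unbiased Score) *Under Assumptions 1 and 2, there is a constant $\epsilon_0>0$ with the following property. Suppose the pilot counts $n_y$ are independent with known laws, and*

$$\epsilon:=\max_y\mathbb E(1+n_y)^{-1}\le\epsilon_0.$$

*Then there are functions $\psi_{x,a}(\theta;s)$, constructed without knowledge of the equilibrium, that satisfy:*

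1. *(Unbiasedness) $\mathbb E_v\psi_{x,a}(\theta;\hat s)=\sigma_{x,a}(\theta,v)$ for every $(\theta,v)\in\mathcal E$.*
2. *(Locality) $|\psi_{x,a}(\cdot\,;s)|_2\le C$. If $s$ and $s'$ agree on $B(x,r)$, then $|\psi_{x,a}(\cdot\,;s)-\psi_{x,a}(\cdot\,;s')|_2\le Ce^{-\eta r}$.*
3. *(Accuracy) At every $(\theta,v)\in\mathcal E$, $\psi_{x,a}(\theta;\hat s)$ and its $\theta$-derivative are within $C(\epsilon^{5/6}+\tau^{1/4})$, in $L^4$, of the score and its derivative along the branch. Here $\tau=\max_y\Pr(\hat s_y\text{ is inaccurate})$.*

The threshold $\epsilon_0$ does not depend on $S$, and counts may be zero with positive probability. Exactness is needed because any bias of constant size would eventually dominate $N^{-1/2}$.

### 3.2 Asymptotic Properties of UPS

To estimate the variance, let

$$\hat\Gamma=\nabla\Psi_N(\hat\theta),\qquad\hat\Sigma=\frac1N\sum_{d(x,y)\le2r_N}Y_x(\hat\theta)Y_y(\hat\theta)',\qquad\hat V=\hat\Gamma^{-1}\hat\Sigma(\hat\Gamma^{-1})'.$$

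**Theorem 2.** (Asymptotic Properties of UPS) *There is a constant $M_0$ such that, along every sequence satisfying Assumptions 1–4 with $N\to\infty$ and $M\ge M_0$:*

1. *(Rate) $\hat\theta-\theta^*=O_p(N^{-1/2})$.*
2. *(Inference) $\hat V^{-1/2}\sqrt N(\hat\theta-\theta^*)\to_d\mathrm N(0,I)$.*
3. *(Efficiency) $|\hat V-\Omega^{-1}|\le CM^{-1/8}+o_p(1)$. In particular, UPS is efficient if $M\to\infty$.*

Because the sequence is arbitrary, the conclusions are uniform over games and equilibrium selections in the class. If $\mu$ is known or $D=0$, then $M=N/S$. In those cases a fixed number of observations per state brings the variance within any prescribed distance of the efficiency bound.

### 3.3 Computational Details

The construction uses local linear programs, a contraction, a Fourier integral, and a geometrically convergent series. It never enumerates equilibria. However, its tuning constants require a known value of $K$, and the proof gives a very large $M_0$. Theorem 2 establishes what is statistically attainable. I make no claim about running time or about performance at particular sample sizes.

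## 4 Lower Bounds and the Maximum Likelihood Estimator

Consider Example 2 with every state absorbing and with $\mu$ uniform and known. Let $\mathcal M$ contain the equilibria with $\theta\in[9/4,11/4]$ in which at least a quarter of the states have a nonzero mean action. The entries of $Z_x$ are twice the rivals' mean actions. So Assumptions 1–3 hold throughout $\mathcal M$, with $D=0$ and a fixed $K$.

**Theorem 3.** (Sharpness and Failure of the MLE) *In this game, let $N,S\to\infty$.*

1. *(Rate) Every estimator $\check\theta$ satisfies*
$$\liminf\ \sup_{\mathcal M}\Pr\big(|\check\theta-\theta|\ge c\min\{1,\sqrt S/N\}\big)\ge1/4.$$
*Hence none is $\sqrt N$-consistent uniformly on $\mathcal M$ if $N/S\to0$.*
2. *(Efficiency) If $N/S$ is bounded, no estimator is efficient along every sequence in $\mathcal M$.*
3. *(MLE) Fix $\theta^*\in[9/4,11/4]$, and let the mean action be $m(\theta^*)$ at every state. If $\sqrt Ne^{-N/S}\to\infty$, then any maximizer of the likelihood over $\theta\in[2,3]$ and all equilibria satisfies*
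$$\Pr\big(\hat\theta_{\mathrm{MLE}}-\theta^*\ge ce^{-N/S}\big)\to1.$$

Results 1 and 2 show that both growth conditions in Theorem 2 are sharp when $\mu$ is known. By Result 3, the MLE is inconsistent whenever $N/S$ is bounded. If $N/S\to\infty$ with $N/S\le\frac13\log N$, its error is at least of order $N^{-1/3}$, while UPS is efficient on the same data.

## 5 Conclusion

For uniformly regular equilibria of logit games with known local transitions, $\sqrt N$ inference on payoffs does not require consistent estimates of the CCPs. Under the rank and coverage conditions used here, with a known sampling distribution, the required sample size is of the order of the number of states. Efficiency throughout the class is attainable exactly when $N/S\to\infty$. Reaching these thresholds requires an estimator other than the MLE.

I do not know whether the factor $\log\log N$ is necessary when $\mu$ is unknown and $D>0$. Dense or estimated transitions, very uneven state probabilities, and a practical implementation also remain open.

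## Appendix A: Proofs

### A.1 Preliminaries

**Policy valuation.** Assumption 2 gives $\sum_ye^{-cd(x,y)}\le C$ for each fixed $c>0$. The $(x,y)$ entry of $(I-\beta F_P)^{-1}$ is at most $\beta^{d(x,y)}/(1-\beta)$. Also,

$$V^j(P)-V^j(P')=(I-\beta F_P)^{-1}\big[u^j(P)-u^j(P')+\beta(F_P-F_{P'})V^j(P')\big].$$

Therefore, for $\theta,\theta'\in\bar\Theta$ and $P,P'\in\mathcal P^{\mathcal X}$,

$$|\mathcal V_x(\theta,P)-\mathcal V_x(\theta',P')|\le C|\theta-\theta'|+C\sum_y\beta^{d(x,y)}|P_y-P'_y|.\tag{5}$$

The kernel in (5) has bounded row and column sums. It follows that the stacked maps $Z$ and $\Delta$ are $C$-Lipschitz in $P$ in Euclidean norm.

**Labels.** Call a function *Gevrey* if its derivatives of order $i$ are bounded by $C^{i+1}(i!)^2$. I use three standard facts (Rodino, 1993, Chapter 1), each with uniform constants:

- Gevrey bump functions exist.
- On compact sets, the class is closed under products and under composition with analytic maps.
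- A Gevrey function with support in a fixed ball has Fourier transform bounded by $Ce^{-c\sqrt{|\xi|}}$.

Parameterize mixed profiles by dropping one probability per player. Convolve the indicators of a grid of cubes with a nonnegative Gevrey bump of integral one. Keep the finitely many resulting functions whose supports meet the set of profiles. These are the $\chi_t$. Choose $p_t\in\mathcal P$ in the support of $\chi_t$ if possible, and arbitrarily otherwise. A fine grid and a narrow bump give (3).

**Products.** Define $(AA')_H=\sum_{H_1\cup H_2=H}A_{H_1}A'_{H_2}$. The weight $\#H+r_x(H)$ is subadditive, and $|\cdot|_k$ is submultiplicative. So the sum in (4) is submultiplicative for each fixed $s$. Expansions of finite norm thus form a Banach algebra, and evaluation at $(\theta,s)$ is a homomorphism of norm one. Finally, $\|A\|_{x,k}\le e^{\eta d(x,y)}\|A\|_{y,k}$.

### A.2 Proof of Lemma 1

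We choose, in order, a small radius $\rho$, a smaller $\delta\le p_0$, a large integer $R$, and a small $\eta$. Until all four are chosen, other constants do not depend on them.

#### A.2.1 Result 1

Fix $\theta_0\in\bar\Theta$, and let $U=\{\theta:|\theta-\theta_0|<\delta\}$. For a labeling $s$, define $\bar v_x(s)$ as $\mathcal V_x(\theta_0,\cdot)$ evaluated at $p_{s_y}$ for $y\in B(x,R)$ and at a fixed element of $\mathcal P$ elsewhere. These values are bounded for every $s$.

Suppose $(\theta,v)\in\mathcal E$, $\theta\in U$, and $s$ is accurate for $v$. If $R$ is large, (5) gives

$$|\bar v-v|\le C_1\delta,\qquad|G(\theta_0,\bar v)|\le C_2\delta.\tag{6}$$

Let $I_x$ be block row $x$ of the identity. For an arbitrary labeling, call $x$ *active* if $|G_y(\theta_0,\bar v)|\le C_2\delta$ for all $y\in B(x,R)$ and some block row $L^x$ supported on $B(x,R)$ satisfies

$$|L^x|\le K,\qquad|I_x-L^x\nabla_vG(\theta_0,\bar v)|\le1/16.\tag{7}$$

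These conditions involve only the labels in $B(x,2R+1)$. Choose $L^x$ as a function of those labels.

In the situation of (6), every state is active. To see this, put $J=\nabla_vG(\theta,v)$, and let $\phi$ be the diagonal matrix with entries $(1-d(x,y)/R)_+$. Since $J$ links only equal or adjacent states, $|\phi J-J\phi|\le C/R$. The row $L^x=I_xJ^{-1}\phi$ has norm at most $K$, and

$$L^xJ-I_x=I_xJ^{-1}(\phi J-J\phi).$$

Thus the second norm in (7) is at most $C/R+C\delta$. This is below $1/16$ for small $\delta$ and large $R$.

Now define the local EPL step

$$T_x(u)=u_x-L^xG(\theta,\bar v+u)$$

at active states, and put $T_x(u)=0$ at the others. Each $G_y$ is analytic in a bounded number of variables, with uniform bounds near $(\theta_0,\bar v)$. So each coordinate of $T_x$ is a power series in $\theta-\theta_0$ and $(u_z)_{z\in B(x,R+1)}$. For every $s$:

- its constant term is at most $KC_2\delta$ in absolute value;
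- its coefficients on the linear terms in $u$ have absolute sum at most $1/16$;
- its coefficients of total degree $i\ge1$ have absolute sum at most $C_3^i$.

Regard each coefficient as an expansion with the single set $H=B(x,2R+1)$, and substitute expansions for the $u_z$. For this step, use the norm (4) with $|g|_3$ replaced by $\sum_{|\gamma|\le3}\delta^{|\gamma|}\sup_U|\partial^\gamma g|/\gamma!$. Each coordinate of $\theta-\theta_0$ then has norm $2\delta$. Give the vector $u$ the largest of its coordinates' norms, measuring $u_z$ from state $z$.

Choose $\eta$ so that $e^{\eta(\#B(x,2R+1)+2R+1)}\le2$ for all $x$. A coefficient then costs at most twice its absolute value. Measuring $u_z$ from $x$ costs at most another factor of two. Hence $T(0)$ has norm at most $C_4\delta$, and on the ball of radius $\rho\ge\delta$ the Lipschitz constant of $T$ is at most

$$\tfrac14+4\sum_{i\ge2}iC_3^i(2\rho)^{i-1}.$$

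Choose $\rho$ so that this is at most $1/2$. Require also that $C_4\delta\le\rho/2$ and $C_1\delta\le\rho$. Then $T$ is a contraction of the ball into itself and has a fixed point $u$ there.

At fixed $(\theta,s)$, the same bounds make the numerical map $T$ a contraction on $\{|u|\le\rho\}$. In the situation of (6), both $u(\theta;s)$ and $v-\bar v$ are fixed points in this ball. So $\bar v+u(\theta;s)=v$.

Cover $\bar\Theta$ with finitely many sets $U$. Combine the expansions $\bar v+u$ using a smooth partition of unity in $\theta$, and call the result $W$. Then $W_x$ represents $v_x$, and $\|W_x\|_{x,3}\le C$ coordinatewise.

#### A.2.2 Result 2

Let $W^{(i)}$, $i\ge1$, be obtained in the same way from the iterates $T^i(0)$. Then $\|W_x-W_x^{(i)}\|_{x,3}\le C2^{-i}$. The value of $W_x^{(i)}$ is real, has bounded $|\cdot|_3$ norm, and depends only on labels in $B(x,3Ri)$.

Given $\xi$, take $i=\lceil\log_2(2+|\xi|)\rceil$ and write

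$$e^{\mathrm i\xi'W_x}=e^{\mathrm i\xi'W_x^{(i)}}\,e^{\mathrm i\xi'(W_x-W_x^{(i)})}.$$

Treat the value of the first factor as an expansion with the single set $B(x,3Ri)$. It has modulus one, so its norm is at most $C(1+|\xi|)^3e^{Ci^{D+1}}$. Treat the second factor as an exponential in the Banach algebra. Its norm is at most $e^{C|\xi|2^{-i}}\le C$.

The product represents $e^{\mathrm i\xi'v_x}$ and has norm at most $\exp\{C\log^{D+1}(2+|\xi|)\}$. Integrate against $\hat F$ and take real parts. ∎

### A.3 Proof of Lemma 2

We rewrite $g$ until only the probabilities $q$ of the observed labels remain.

#### A.3.1 Terms

A *term* consists of a coefficient $\kappa(\theta)$, a status for every state, and a finite list of *pending* pairs $(y,t)$. The status of a state $z$ determines its *factor*:

- a *free* state has factor $1$;
- an *ideal* state with label $t$ has factor $\chi_t(P_z)$;
- a *sampled* state with label $t$ has factor $q_{z,t}(P_z)$.

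The value of a term is $\kappa(\theta)$ times all state factors, times $b_{y,t}(P_y)$ for each pending pair. A term is *finished* if it has no ideal states and no pending pairs. By independence, a finished term with sampled labels $t_H$ on a set $H$ has value

$$\mathbb E_v\big[\kappa(\theta)\mathbf 1\{\hat s_H=t_H\}\big].\tag{8}$$

By (3), the product measure $\bigotimes_z\chi(P_z)$ is supported on accurate labelings. Therefore, on $\mathcal E$,

$$g=\sum_H\sum_{s_H}A_H(\theta;s_H)\prod_{z\in H}\chi_{s_z}(P_z).\tag{9}$$

These are the initial terms. Two rules replace an unfinished term by finitely many children with the same total value on $\mathcal E$.

**Rule 1.** If nothing is pending, take the first ideal state $y$ in a fixed order, with label $t$. Use $\chi_t=q_{y,t}+b_{y,t}$. In one child, $y$ becomes sampled. In the other, $y$ becomes free and $(y,t)$ becomes pending.

**Rule 2.** Otherwise remove the first pending pair $(y,t)$. For every state $z$, with current label $t_z$ if it has one, define a signed measure on $\mathcal T$ by

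$$\omega_z(t')=\begin{cases}\chi_{t'}(P_z),&z\text{ free},\\ \mathbf 1\{t'=t_z\}\chi_{t'}(P_z),&z\text{ ideal},\\ \mathbf 1\{t'=t_z\}\chi_{t'}(P_z)-b_{z,t_z}(P_z)\chi_{t'}(P_z),&z\text{ sampled}.\end{cases}$$

In each case $\omega_z$ is supported on accurate labels, and $\omega_z(\mathcal T)$ is the factor of $z$. Integrating $Q^{y,t}$ against $\bigotimes_z\omega_z$ gives

$$b_{y,t}(P_y)\prod_z\omega_z(\mathcal T)=\sum_H\sum_{s_H}Q_H^{y,t}(\theta;s_H)\prod_{z\in H}\omega_z(s_z)\prod_{z\notin H}\omega_z(\mathcal T).$$

Substitute this identity and multiply out. In each child, every $z\in H$ is ideal with label $s_z$, and other states keep their status. A previously sampled $z\in H$ either keeps its label, or takes any label and contributes a minus sign and the pending pair $(z,t_z)$.

Neither rule depends on the equilibrium.

#### A.3.2 Convergence

Fix any labeling $s^\circ$. Let $\pi_z$ be the probability vector that gives mass $e^{-\eta/4}$ to $s_z^\circ$ and divides the rest equally among the other labels. Let $\pi_0>0$ be its smallest entry, and put

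$$\zeta=\tfrac12\pi_0(1-e^{-\eta/4}),\qquad\vartheta=\tfrac12(1+e^{-\eta/4})<1,\qquad c_0=\vartheta\zeta.$$

The *reach* of a term is the greatest distance from $x$ to a state that is not free or that appears in a pending pair. It is zero if there is no such state. The term's *weight* is

$$|\kappa|_2\;e^{\eta\cdot\mathrm{reach}}\;\zeta^{\#\mathrm{pending}}\prod_{z\text{ ideal}}e^{\eta/2}\pi_z(t_z)\prod_{z\text{ sampled}}e^{\eta/4}\pi_z(t_z).$$

Integrating the sum in (4) against $\bigotimes_z\pi_z$ shows that the initial terms have total weight at most $\|A\|_{x,2}$.

Under Rule 1 the reach is unchanged. The children's total weight is at most $e^{-\eta/4}+\zeta/\pi_0=\vartheta$ times the parent's.

Under Rule 2, removing the pair multiplies the weight by $1/\zeta$, and the reach grows by at most $r_y(H)$. For $z\in H$, let $w_z(t')$ be the sum of the weight ratios over the alternatives that leave $z$ ideal with label $t'$. Then

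$$w_z(t')=\begin{cases}e^{\eta/2}\pi_z(t'),&z\text{ free},\\ \mathbf 1\{t'=t_z\},&z\text{ ideal},\\ e^{\eta/4}\big[\mathbf 1\{t'=t_z\}+\zeta\pi_z(t')/\pi_z(t_z)\big],&z\text{ sampled}.\end{cases}$$

Each $w_z$ is a positive measure that does not depend on $H$. Its mass is at most $e^\eta$, because $\zeta/\pi_0\le\eta/8$. Let $\bar w$ be the product of the normalized measures. The ratio of the children's total weight to the parent's is at most

$$\frac1\zeta\int\sum_He^{\eta(\#H+r_y(H))}|Q_H^{y,t}(\cdot\,;s)|_2\,d\bar w(s)\le\frac{\epsilon_1}{\zeta}\le\vartheta.\tag{10}$$

Apply the rules to all unfinished terms, in rounds. After $i$ rounds the unfinished terms have total weight at most $\vartheta^i\|A\|_{x,2}$. On $\mathcal E$ we have $|b_{y,t}(P_y)|\le\epsilon_1\le\zeta$, so a term's absolute value is at most $\pi_0^{-S}$ times its weight. For the given finite game, the unfinished remainder therefore tends to zero. Thus $g$ is the absolutely convergent sum of the values of the finished terms.

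#### A.3.3 The Corrected Expansion

Let $\tilde A_H(\theta;s)$ be the sum of $\kappa(\theta)\mathbf 1\{s_H=t_H\}$ over finished terms with sampled set $H$. By (8), $\tilde A$ is unbiased for $g$.

Finished terms with no pending pair in their ancestry reproduce $A$ exactly. Every other finished term has a first ancestor with a pending pair. None of these first ancestors descends from another, so their total weight is at most $\|A\|_{x,2}$. Rule 2 is applied to each of them. By (10), their finished descendants have total weight at most $(\epsilon_1/\zeta)\|A\|_{x,2}$.

A finished term whose labels agree with $s^\circ$ has weight exactly $|\kappa|_2e^{\eta r_x(H)}$. This proves the stated bound at $s=s^\circ$. The rules do not depend on $s^\circ$, so the bound holds at every labeling. ∎

### A.4 Proof of Theorem 1

The function $q_{y,t}(P_y)=\mathbb E\chi_t(\hat P_y)$ is a known mixture of Bernstein polynomials of $\chi_t$. Given $n_y\ge1$, a second-order Taylor expansion bounds its distance from $\chi_t$ by $C/n_y$. Hence $\sup|b_{y,t}|\le C\epsilon$.

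Differentiating a Bernstein polynomial $i$ times gives an average of $i$th differences of $\chi_t$ with step $1/n_y$, multiplied by at most $n_y^i$. So $q_{y,t}$ obeys the same derivative bounds as $\chi_t$.

Let $\varphi$ be a Gevrey bump equal to one on a box containing all equilibrium values $v_y$. Then $F=\varphi\cdot(b_{y,t}\circ\Lambda)$ is Gevrey with uniform constants, and

$$|\hat F(\xi)|\le C\min\{\epsilon,e^{-c\sqrt{|\xi|}}\}\le C\epsilon^{5/6}e^{-c\sqrt{|\xi|}/6}.$$

By Lemma 1, the hypothesis of Lemma 2 holds with $\epsilon_1=C\epsilon^{5/6}$, provided $\epsilon_0$ is small.

Lemma 1, applied with the same bump, also gives an expansion of norm at most $C$ that represents $\log P_x(a)$. Let $A$ be its termwise gradient in $\theta$, so that $\|A\|_{x,2}\le C$ coordinatewise. Membership in $\mathcal E$ and accuracy of a labeling both persist under small moves along a branch, since they are defined by strict inequalities. Thus $A$ represents the score, and its derivative represents the derivative of the score.

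Set $\psi_{x,a}=\tilde A$. Result 1 follows from Lemma 2. Result 2 follows because changing labels outside $B(x,r)$ affects only sets with $r_x(H)>r$.

For Result 3, first note that $|\tilde A(\cdot\,;s)-A(\cdot\,;s)|_2\le C\epsilon^{5/6}$. Let $s'$ replace every inaccurate label in $\hat s$ with an accurate one. Then

$$|A(\cdot\,;\hat s)-A(\cdot\,;s')|_2\le C\sum_ye^{-\eta d(x,y)}\mathbf 1\{\hat s_y\text{ is inaccurate}\}.$$

The right side has $L^4$ norm at most $C\tau^{1/4}$. ∎

### A.5 Proof of Theorem 2

Write $\lambda=N/S=M\ell$, so that $n=M^{3/4}\ell$. The notation $\tilde O$ hides powers of $\log N$. By Assumption 4, $\tilde O(S^{-c})=o(1)$.

#### A.5.1 Sampling

Since $\Pr(N_1+N_2>N)\to0$, we may suppose an infinite sample is available. The pilot and main data at the different states are then mutually independent. The main count $n'_x$ is Poisson with mean $\nu_x=(1-\alpha)N'\mu_x\le K\lambda$. For large $N$, each pilot count is Poisson with mean at least $n/(2K)$.

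If $\mu$ is known, $\epsilon\le C/n$. By (3), a sample label is accurate whenever $|\hat P_y-P^*_y|<\delta/2$. Hoeffding's inequality then gives $\tau\le C\max_y\mathbb Ee^{-cn_y}\le Ce^{-cn}$.

If $\mu$ is unknown, a Poisson tail bound shows that a state is discarded with probability at most

$$K(1+r_N)^De^{-cn}\le Ce^{2\ell-cn}\le Ce^{-cn/2},$$

provided $M_0$ is large. Discard events at states more than $2r_N$ apart are independent. By Chebyshev's inequality, the discarded $\mu$-mass is at most $Ce^{-cn/2}+S^{-1/4}$ with probability approaching one.

In this case, condition on any pilot counts that satisfy this bound. For the analysis only, add independent observations at thin states to reach the counts used in Step 3, and redraw those states' labels. Theorem 1 now applies, again with $\epsilon\le C/n$ and $\tau\le Ce^{-cn}$. By locality, the modification changes $Y_x$ and its first two derivatives by at most $Cn'_xe^{-\eta r_N}$, uniformly in $\theta$. This is negligible below, since $e^{-\eta r_N}$ is smaller than every power of $N$. The conditional limits that follow hold along every such sequence of counts, so they also hold unconditionally.

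#### A.5.2 Information and the Initial Estimate

Differentiate (2) along the true branch in a direction $u$, and let $\dot P$ be the derivative of the CCPs. The Euclidean Lipschitz bound following (5) gives

$$\sum_x\|Z_xu\|^2\le C\sum_x\|\dot P_xu\|^2\le CS\,u'\Omega u.$$

Assumption 3 and boundedness of the score imply $cI\preceq\Omega\preceq CI$.

Unconditionally, the projected pilot frequencies are independent, bounded, and have mean squared error at most $C/n$. Their average squared error is therefore at most $C/n+o_p(1)$. The same Lipschitz bound and the rank condition give

$$\|\tilde\theta-\theta^*\|\le Cn^{-1/2}+o_p(1).\tag{11}$$

#### A.5.3 The Estimating Function

In this subsection all functions are evaluated at $\theta^*$, and sums run over retained states. Put $\bar\psi_x=\sum_aP_x^*(a)\psi_{x,a}(\theta^*;\hat s)$. Since $\sum_aP_x^*(a)\sigma_{x,a}=0$, Theorem 1 gives

$$\mathbb E\bar\psi_x=0,\qquad\|\bar\psi_x\|_{L^4}\le Cn^{-5/6}.$$

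Locality and independence of the labels also give

$$|\operatorname{Cov}(\bar\psi_x,\bar\psi_y)|\le C\min\{n^{-5/3},e^{-cd(x,y)}\}\le Cn^{-3/2}e^{-cd(x,y)/10}.\tag{12}$$

Given $\hat s$, the $Y_x$ are independent compound Poisson variables with bounded jumps and means $\nu_x\bar\psi_x$. Hence

$$\mathbb EY_x=0,\qquad\|Y_x\|_{L^4}\le C\sqrt\lambda+C\lambda n^{-5/6}\le C\sqrt\lambda.\tag{13}$$

The variance of $\sqrt N\Psi_N$ is

$$\Sigma_N=\frac1N\sum_{x,a}\nu_xP_x^*(a)\,\mathbb E\psi_{x,a}\psi_{x,a}'+\frac1N\operatorname{Var}\Big(\sum_x\nu_x\bar\psi_x\Big).$$

The first part is within $C(\alpha+n^{-5/6})+o(1)$ of $\Omega$. By (12), the second is at most $C\lambda n^{-3/2}\le CM^{-1/8}$. Let $\Gamma_N=\mathbb E\nabla\Psi_N$. Theorem 1 and the information equality along the branch give a bound for $\Gamma_N+\Omega$ like that for the first part. Thus

$$|\Sigma_N-\Omega|+|\Gamma_N+\Omega|\le CM^{-1/8}+o(1).\tag{14}$$

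For large $M_0$, both $\Sigma_N$ and the symmetric part of $-\Gamma_N$ are eventually uniformly positive definite.

Replace $Y_x$ by its conditional expectation given the data and labels in $B(x,r_N)$. This preserves (13) and changes $Y_x$ by at most $C\lambda e^{-\eta r_N}$ in $L^4$. The new variables have a dependency graph of degree $\tilde O(1)$.

I use the following bound (Ross, 2011, Section 3.2). Let $X_x$ be centered variables whose sum has unit variance and whose dependency graph has degree less than $d_0$. The Wasserstein distance from their sum to $\mathrm N(0,1)$ is at most an absolute constant times

$$d_0^2\sum_x\mathbb E|X_x|^3+d_0^{3/2}\Big(\sum_x\mathbb EX_x^4\Big)^{1/2}.$$

For any standardized linear combination of our vectors, (13) makes this $\tilde O(S^{-1/2})$. Therefore

$$\Sigma_N^{-1/2}\sqrt N\Psi_N(\theta^*)\to_d\mathrm N(0,I).\tag{15}$$

The same localization, with $\|\nabla Y_x\|_{L^2}\le C\lambda$, shows that each entry of $\nabla\Psi_N(\theta^*)$ has variance $\tilde O(1/S)$. So $\nabla\Psi_N(\theta^*)=\Gamma_N+o_p(1)$.

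#### A.5.4 Results 1–3

The second derivatives of $\Psi_N$ are bounded by $CN_2/N$. So there is a constant $r_0>0$, not depending on $M_0$ once $M_0$ is large, such that with probability approaching one the symmetric part of $-\nabla\Psi_N$ is at least $cI$ on the ball $\|\theta-\theta^*\|\le3r_0$. That ball contains at most one root.

By (15), $\Psi_N(\theta^*)=O_p(N^{-1/2})$. Hence $(\theta-\theta^*)'\Psi_N(\theta)<0$ on a sphere about $\theta^*$ of radius $O_p(N^{-1/2})$, and Brouwer's theorem gives a root inside it. For large $M_0$, (11) places $\tilde\theta$ within $r_0$ of $\theta^*$ with probability approaching one. Step 4 then selects this root, which proves Result 1. A Taylor expansion gives

$$\sqrt N(\hat\theta-\theta^*)=-\Gamma_N^{-1}\sqrt N\Psi_N(\theta^*)+o_p(1),\qquad\hat\Gamma=\Gamma_N+o_p(1).\tag{16}$$

It remains to treat $\hat\Sigma$. First compute it at $\theta^*$ from the localized variables. These are centered and are independent beyond distance $2r_N$, so its mean is $\Sigma_N+o(1)$. By (13) and local dependence, its entries have variance $\tilde O(S\lambda^2/N^2)=o(1)$. Removing the localization has a negligible effect.

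Finally, $|Y_x(\hat\theta)-Y_x(\theta^*)|\le Cn'_x|\hat\theta-\theta^*|$. Evaluating at $\hat\theta$ therefore changes $\hat\Sigma$ by

$$\tilde O_p\Big(\frac SN\Big[\frac{\lambda^{3/2}}{\sqrt N}+\frac{\lambda^2}{N}\Big]\Big)=\tilde O_p(S^{-1/2}).$$

Thus $\hat\Sigma=\Sigma_N+o_p(1)$. Results 2 and 3 follow from (14)–(16). ∎

### A.6 Proof of Theorem 3

On $[2,3]$, the function $m$ is smooth, has positive derivative $\dot m$, and takes values in $(0.9,1)$. For Results 1 and 2, draw the branch independently at each state. Let $I_N(\theta)$ be the Fisher information of the resulting mixture. Given the state counts $n_x$, it is additive across states. Revealing the branches can only increase it.

#### A.6.1 Result 1

Choose each of $\pm m(\theta)$ with probability $w(\theta)/2$, and zero otherwise, where

$$w(\theta)=\frac{m(2)^2}{2m(\theta)^2}\in[0.4,0.5].$$

The equilibrium lies in $\mathcal M$ with probability approaching one. A single action profile has probability $(1+a^1a^2wm^2)/4$, which does not depend on $\theta$. So states observed at most once carry no information.

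A state with $n_x\ge2$ contributes at most $C(1+n_x)\le Cn_x(n_x-1)$. Taking expectations gives $I_N\le CN^2/S$.

Put $e_N=c\min\{1,\sqrt S/N\}$. The mixtures at $9/4$ and $9/4+2e_N$ are within total variation distance $\frac12\int\sqrt{I_N(\theta)}\,d\theta\le1/2$, provided $c$ is small. The two probabilities of an estimation error of at least $e_N$ therefore sum to at least $1/2$. One of them is at least $1/4$, and the supremum over $\mathcal M$ is at least $1/4-o(1)$.

#### A.6.2 Result 2

Now choose $\pm m(\theta)$ with equal probabilities. Every resulting equilibrium has $\Omega(\theta)=2\dot m^2/(1-m^2)$. A state contributes at most $n_x\Omega$ to $I_N$. A state observed exactly once contributes

$$\frac{(2m\dot m)^2}{1-m^4}=\frac{2m^2}{1+m^2}\,\Omega\le(1-c)\Omega.$$

The expected number of such states is $N(1-1/S)^{N-1}$. Since $N/S$ is bounded, $I_N\le(1-c')N\Omega$ for some $c'>0$.

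Suppose $\check\theta$ is efficient along every sequence in $\mathcal M$. Its convergence is then uniform, so it also holds under the mixtures. Fix $\theta_0=5/2$, and let $\theta_u=\theta_0+u/\sqrt{N\Omega(\theta_0)}$ for $u\in[0,1]$. Let $\phi_L$ truncate its argument to $[-L,L]$, and define

$$X_N=\phi_L\big(\sqrt{N\Omega(\theta_0)}(\check\theta-\theta_0)\big).$$

The Cramér–Rao inequality gives

$$\mathbb E_{\theta_1}X_N-\mathbb E_{\theta_0}X_N\le\int_0^1\sqrt{(1-c'+o(1))\operatorname{Var}_{\theta_u}X_N}\;du.$$

Under $\theta_u$, $X_N$ converges in distribution to $\phi_L(X+u)$, with $X$ standard normal. This limit has variance at most one. Bounded convergence yields

$$\mathbb E\phi_L(X+1)-\mathbb E\phi_L(X)\le\sqrt{1-c'}.$$

The left side tends to one as $L\to\infty$, a contradiction.

#### A.6.3 Result 3

Let $k_x$ be the sum of the $2n_x$ actions observed at $x$. Relative to the zero branch, the better of the two nonzero branches has log-likelihood

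$$n_x\log(1-m^2)+|k_x|\operatorname{artanh}m.\tag{17}$$

So the MLE assigns nonzero branches to the observed states whose ratios $|k_x|/(2n_x)$ exceed a common threshold, with ties broken arbitrarily. A state with ratio one is always included. When the included set $\mathcal X_1$ is nonempty,

$$\bar m:=\frac{\sum_{x\in\mathcal X_1}|k_x|}{2\sum_{x\in\mathcal X_1}n_x}\ge\frac{\sum_x|k_x|}{2N}.$$

With the branches held fixed, the sum of (17) over $\mathcal X_1$ is strictly increasing for $m<\bar m$. Hence $m(\hat\theta_{\mathrm{MLE}})\ge\min\{\bar m,m(3)\}$.

Let $N_-$ count the states observed exactly once, with profile $(-1,-1)$. Then $\sum_x|k_x|\ge\sum_xk_x+4N_-$. The hypothesis implies $N/S\le\log N$ eventually, so

$$\mathbb EN_-=N(1-1/S)^{N-1}\frac{(1-m(\theta^*))^2}{4}\ge cNe^{-N/S}.$$

Changing one observation changes $N_-$ by at most two. The Efron–Stein inequality gives $\operatorname{Var}N_-\le2N$. In particular, $\mathcal X_1$ is nonempty with probability approaching one.

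Since $\sum_xk_x/(2N)=m(\theta^*)+O_p(N^{-1/2})$, we obtain

$$\bar m\ge m(\theta^*)+ce^{-N/S}+O_p(N^{-1/2}).$$

The last term is negligible by hypothesis. Because $m$ is increasing and Lipschitz and $\theta^*\le11/4$, the result follows. ∎
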